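# How Few Hard Spheres Can Trap a Local Method? Fixed Coordinates and Steiner Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-spheres problem asks for $p$ unit vectors in $\mathbb R^n$ whose minimum distance is as large as possible. Gomes-Ruggiero, Martínez and Santos used it to test an inexact restoration method, after fixing a triangular pattern of coordinates at zero. We ask how many points are needed for a *trap*, that is, a local solution that is not global. With the coordinates fixed, four points suffice in every dimension $n\ge3$, and we determine all traps with $p\le n+1$. Without fixing, there are none with $p\le n+2$. However, every nontrivial Steiner system $S(2,\kappa,m)$ yields an infinitesimally jammed trap with $p\le2n$. For infinitely many $n$ this gives at least $n^{(1/2-o(1))n}$ noncongruent traps with $p<n+\sqrt{6n}+1$. Conversely, every infinitesimally jammed trap has $p\ge n+\sqrt{3n}$. The Steiner traps, and an explicit family of traps created by the fixing, capture the method from open sets of initial points.

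**Key words:** Hard-spheres problems, local solutions, jammed spherical codes, Steiner systems, inexact restoration.

## 1 Introduction

Hard-spheres problems are a standard test for nonlinear programming methods, because a local method often ends at a poor configuration. For $p,n\ge2$, we consider the problem in the form

$$
\begin{array}{ll}\text{minimize}&\alpha\\ \text{subject to}&\langle\omega^i,\omega^j\rangle\le\alpha\ \ (i\ne j),\qquad \|\omega^i\|^2=1,\end{array}\tag{P}
$$

where $\omega^1,\dots,\omega^p\in\mathbb R^n$.

Gomes-Ruggiero, Martínez and Santos [9] combined inexact restoration [13] with the spectral projected gradient [3] and applied the resulting method to (P). To suppress rotations, they first fixed some coordinates. After reversing the order of the coordinates, the problem they solve is

$$
\text{problem (P) with }\ \omega^i_l=0\ \text{ for all } l>i.\tag{R}
$$

Every configuration is congruent to one of this form, so (P) and (R) have the same optimal value.

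We call a local solution that is not global a *trap*. Our question is: *how few points suffice for a trap, and does fixing coordinates change this number?*

For $p\le2n$ the optimal values are classical. Rankin [14] proved that the value is $-1/(p-1)$ for $p\le n+1$ and $0$ for $n+2\le p\le2n$. The latter range has recently been studied in connection with neural collapse [1]. One might expect such simple instances to have no traps. We prove the following.

* Problem (P) has no traps if $p\le n+2$. Problem (R) has traps whenever $4\le p\le n+1$, and a sign condition describes all of them in that range (Theorems 3.1 and 3.2).
* A Steiner system with $m$ points and $n$ blocks of size $\kappa$, where $3\le\kappa<m$, gives an infinitesimally jammed trap of (P) with $p=n+m\le2n$. Triple systems give superexponentially many such traps with $p<n+\sqrt{6n}+1$, for infinitely many $n$ (Theorem 3.3 and Corollary 3.4).
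* Every infinitesimally jammed trap of (P) has $p\ge n+\sqrt{3n}$ (Theorem 3.5). Within this class, the excess $p-n$ of the construction is therefore asymptotically optimal up to a factor $\sqrt2$.
* The traps we construct capture the method of [9] from open sets of initial points, whatever its spectral parameters and steplengths, provided they are interior to its bounding set (Theorem 3.6).

The closest work on the geometric side is by Cohn, Jiao, Kumar and Torquato [5], who developed infinitesimal jamming of spherical codes and applied it to kissing configurations. The difference between jamming and infinitesimal jamming is studied in [16]. We know of no earlier proof that traps exist with $p\le2n$.

Designs have been used before to build equiangular frames [7] and linked regular simplices [11]. Our construction is related to the latter, where two simplices have $2n+2$ points in all. The use of stresses comes from tensegrity theory [15], and the use of the kernel of the Gram matrix follows the Gale-matrix approach to rigidity [2].

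On the optimization side, Burer and Monteiro [4] showed that factoring a Gram matrix creates no new local solutions. Levin, Kileel and Boumal [12] proved that a parametrization has this property for all objectives exactly when it is open. Their criterion does not decide what happens for a given objective, which is the issue for (R).

Section 2 recalls the algorithm and some elementary facts. Section 3 contains the theorems and their proofs. Small examples are given in Section 4, and open questions in Section 5.

**Notation.**

A *configuration* is a matrix $X\in\mathbb R^{p\times n}$ with unit rows $\omega^i$. Its Gram matrix is $G=XX^T$ and its *value* is $a(X)=\max_{i\ne j}G_{ij}$. We identify $X$ with the feasible point $(X,a(X))$.

A pair $i\ne j$ with $G_{ij}=a(X)$ is a *contact*, and we say that $i$ *touches* $j$.

We write $\mathbf 1$ and $J$ for vectors and matrices of ones, and $x\odot y=xy^T+yx^T$. The norm $\|\cdot\|$ is Euclidean.

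## 2 The algorithm and the two formulations

Write (P) or (R) as the minimization of $f(x)=\alpha$ subject to $C(x)\le0$, $x\in\Omega$. Here $x$ collects $\alpha$ and the free coordinates, each equality is split into two inequalities, and $\Omega$ is a closed convex bounding set. Put $h(x)=|C^+(x)|$, where $C^+=\max\{C,0\}$ and $|\cdot|$ is a monotone norm.

**Algorithm 2.1.** Fix $\tau\in[0,1)$, $\beta,\xi>0$ and $0<\eta_{\min}\le\eta_{\max}$. Given $x^k\in\Omega$, proceed as follows.

**Step 1.** *Restoration.* Choose $y^k\in\Omega$ with
$$h(y^k)\le\tau h(x^k),\qquad\|y^k-x^k\|\le\beta h(x^k).\tag{1}$$

**Step 2.** *Tangent direction.* Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$. Let $y^k+d^k$ be the projection of $y^k-\eta_k\nabla f$ on $\pi(y^k)$, where
$$\pi(y)=\{z\in\Omega:\ C_j(y)+C_j'(y)(z-y)\le C_j^+(y)\text{ for all } j \text{ with }C_j(y)\ge-\xi\}.$$

**Step 3.** *Update.* Choose $t_k\in[0,1]$ and set $x^{k+1}=y^k+t_kd^k$.

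The method of [9] is a special case, with a spectral rule for $\eta_k$ and a merit function that selects $t_k$. Its variant with repeated tangent steps is also included, because the repetitions preserve (1).

### 2.1 Elementary properties

We repeatedly use the following fact. A configuration that is sufficiently close to a local solution, and has no larger value, is itself a local solution with the same value.

Call a feasible configuration of (R) *regular* if $X_{ll}\ne0$ for all $l<\min\{p,n\}$. Equivalently, its first $\min\{p,n\}-1$ points are linearly independent. The first part of the next lemma is known (see [4, 12]).

**Lemma 2.2.** *Let $X$ be a local solution of (P), or a regular local solution of (R). Then $G$ locally minimizes the value among Gram matrices of configurations. In particular, a regular local solution of (R) is a local solution of (P).*

*Proof.* Otherwise there are configurations $X_\nu$ of smaller value with $X_\nu X_\nu^T\to G$. In the case of (R), take them lower triangular. Along a subsequence, $X_\nu\to X'$ with $X'X'^T=G$. Hence $X=X'Q$ for an orthogonal $Q$.

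If $X$ is regular and $X'$ is triangular, the Cholesky recursion shows that their columns agree up to sign, so $Q$ can be taken diagonal. In both cases the feasible configurations $X_\nu Q$ tend to $X$, a contradiction. $\square$

Following [5], an *infinitesimal deformation* of $X$ is a matrix $\dot X$ such that
$$\Delta=\dot XX^T+X\dot X^T\tag{2}$$
has zero diagonal and is nonpositive on the contacts. The configuration is *infinitesimally jammed* if every infinitesimal deformation is a rotation, that is, $\dot X=X\Phi$ with $\Phi$ skew-symmetric. Such a configuration is a local solution of (P), strict up to rotations. See [5, Thm. 2.2], or inequality (9) below.

## 3 Theoretical results

### 3.1 Few points in the original formulation

**Theorem 3.1.** *If $p\le n+2$, every local solution of (P) is global.*

*Proof.* Suppose first that there is a local solution of value $\alpha>0$. Among local solutions with this value choose one with the fewest contacts, and let $T$ be the set of points having a contact. For every $i\in T$,
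$$\text{no nonzero } w\perp\omega^i\text{ has }\langle w,\omega^l\rangle\le0\text{ for all } l\text{ touching } i.\tag{3}$$
Otherwise, a small rotation of $\omega^i$ towards $w$ would remove all its contacts and create none.

By (3), $\alpha<1$. Also, each $i\in T$ has at least $n$ contacts, because fewer than $n$ vectors cannot positively span a space of dimension $n-1$. So each point of $T$ fails to touch at most one other point of $T$.

If some $j\in T$ touches all the others, put $c=\omega^j$. Otherwise $T$ splits into at least two nontouching pairs. Their midpoints have mutual inner products $\alpha$, so one midpoint $c$ has $\|c\|^2\ge\alpha$.

In both cases $\langle c,\omega^l\rangle\ge\alpha$ for all $l\in T$, with equality for some $l=i$. Then $w=\alpha\omega^i-c$ is orthogonal to $\omega^i$, and $\langle w,\omega^l\rangle\le\alpha^2-\alpha<0$ for all $l$ touching $i$. This contradicts (3).

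Thus every local solution has $\alpha\le0$, which settles $p=n+2$.

Now let $p\le n+1$ and $-1/(p-1)<\alpha\le0$. Put
$$W_\varepsilon=(1-\varepsilon)(I-G)+\varepsilon\,\frac{J-I}{p-1},\qquad 0<\varepsilon<1.$$
Its off-diagonal entries exceed $|\alpha|$. Its largest eigenvalue $\lambda_\varepsilon$ lies in $(0,1]$, by convexity.

If $G$ is nonsingular, then $p\le n$ and we take $G_\varepsilon=I-W_\varepsilon$. If $G$ is singular, then $\lambda_\varepsilon\to1$ as $\varepsilon\to0$ and we take $G_\varepsilon=I-W_\varepsilon/\lambda_\varepsilon$, which has rank at most $p-1\le n$. In either case $G_\varepsilon$ is the Gram matrix of a configuration of smaller value, and $G_\varepsilon\to G$. By Lemma 2.2, $X$ is not a local solution. $\square$

### 3.2 Traps created by fixing coordinates

The next proof uses the classical sign pattern of triangular factors of matrices with nonpositive off-diagonal entries (cf. [8]). That pattern can fail at a zero pivot.

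**Theorem 3.2.** *Let $p\le n+1$. A feasible configuration $X$ is a trap of (R) if and only if $a(X)=0$ and some column of $X$ has both a positive and a negative entry below the diagonal. Traps exist if and only if $p\ge4$.*

*Proof.* For $l<j$, triangularity gives
$$X_{ll}X_{jl}=G_{lj}-\sum_{u<l}X_{lu}X_{ju}.\tag{4}$$
If $a(X)<0$, induction on $l$ shows that $X_{ll}X_{jl}<0$ for all $j>l$. Indeed, the inequalities for earlier columns make the sum in (4) nonnegative. So a configuration of negative value is regular, and in each column its entries below the diagonal have one sign.

Opposite signs persist under small perturbations. Hence a configuration satisfying the stated condition is a local solution. It is a trap because the optimal value is negative.

Conversely, let $X$ be a trap of value $\alpha$. By Lemma 2.2 and Theorem 3.1, no trap is regular. In particular $\alpha\ge0$.

Suppose that $\alpha>0$. Take a trap of this value with the fewest contacts, and let $i$ be the largest index having a contact. If $i\le n$, the earlier points lie in the hyperplane $H=\operatorname{span}(e_1,\dots,e_{i-1})$ of the space in which $\omega^i$ may move. If $i=n+1$, they lie in a hyperplane $H$ of $\mathbb R^n$, because the trap is not regular.

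Multiply the component of $\omega^i$ in $H$ by $1-\varepsilon$, and enlarge its normal component to restore unit length. This removes all contacts of $i$, a contradiction. Therefore $\alpha=0$.

Suppose that no column has opposite signs below the diagonal. By (4), $X_{ll}X_{jl}\le0$ for $j>l$. After changing signs of columns we may assume $X_{ll}\ge0\ge X_{jl}$. Add $\varepsilon>0$ to each diagonal entry. For $l<j$, the inner product $G_{lj}$ becomes $G_{lj}+\varepsilon X_{jl}\le0$. Normalizing the rows gives a nearby regular configuration of value at most zero. It is again a trap, a contradiction.

Finally, $X_{11}=\pm1$, so when $a(X)=0$ the first column cannot have opposite signs below the diagonal. A trap therefore needs $p\ge4$. For such $p$, consider the feasible configurations with
$$\omega^1=e_1,\quad\omega^2=-e_1,\quad X_{j1}=0\ \ (j\ge3),\quad G_{ij}<0\ \ (3\le i<j),\quad X_{32}>0>X_{42}.\tag{5}$$
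All of them are traps. One is obtained by taking $\omega^3,\dots,\omega^p$ to be a centered regular simplex, in triangular position in $\operatorname{span}(e_2,\dots,e_{p-2})$, with $\omega^3=e_2$. $\square$

### 3.3 Traps from Steiner systems

A Steiner system $S(2,\kappa,m)$ is a family of $\kappa$-element *blocks* of an $m$-element set, such that each pair of elements lies in exactly one block. We assume $3\le\kappa<m$. Each element lies in $r=(m-1)/(\kappa-1)$ blocks, and there are $n=mr/\kappa$ blocks. Fisher's inequality states that $m\le n$ (see [6]).

**Theorem 3.3.** *Given such a system, put $\rho=\sqrt{r-1}$ and $s=r+\rho$. There is an infinitesimally jammed configuration of $p=n+m$ points in $\mathbb R^n$ with value*
$$\alpha=\frac1{s^2-n+1}>0.$$
*It is a trap of (P) and, placed in triangular position, a trap of (R).*

*Proof. The configuration.* Since $m\le r\kappa$, we have $n\le r^2<s^2$. Thus $0<\alpha<1$, and
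$$\gamma:=\frac{\alpha}{1-\alpha}=\frac1{s^2-n},\qquad\gamma\Big(r-\frac ns\Big)=\frac1s-\gamma\rho.$$
Let $Y$ be the $m\times n$ incidence matrix. It satisfies $YJ=rJ$, $JY=\kappa J$ and $YY^T=\rho^2I+J$. Consequently,
$$(Y-J/s)(I+\gamma J)=Y-\gamma\rho J,\qquad (Y-\gamma\rho J)(Y-J/s)^T=\rho^2(I+\gamma J).$$

Let $U$ be an invertible lower triangular $n\times n$ matrix with $UU^T=(1-\alpha)(I+\gamma J)$. Define
$$K=\frac1\rho\Big(Y-\frac Js\Big),\qquad V=-KU,\qquad X=\begin{pmatrix}U\\V\end{pmatrix}.$$
The two matrix identities above give
$$XX^T=\alpha J+(1-\alpha)\begin{pmatrix}I&-Y^T/\rho\\-Y/\rho&I\end{pmatrix}.\tag{6}$$
So $X$ has one unit vector for each block and one for each element, and its value is $\alpha$. All pairs are contacts, except those formed by an element and a block containing it.

*A positive stress.* Put $\theta=(\rho+1)/(\rho+\kappa)$ and $M=\theta J-I$, of size $m\times m$. Define
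$$S=\begin{pmatrix}K^TMK&K^TM\\MK&M\end{pmatrix}.$$
Then $SX=0$, because $KU+V=0$.

We have $\kappa s-m=\rho(\rho+\kappa)$ and $s-1=\rho(\rho+1)$, so $\theta(\kappa s-m)=s-1$. It follows that
$$\rho MK=\frac{\theta(\kappa s-m)+1}{s}J-Y=J-Y,\qquad \rho^2K^TMK=\Big(\kappa-\frac{m-\kappa}s\Big)J-Y^TY.$$
Two blocks share at most one element, and $m-\kappa=(\kappa-1)(r-1)$. The off-diagonal entries of the last matrix are therefore at least $(\kappa-1)(1-(r-1)/s)>0$. Hence $S$ is positive on every contact and zero on every other off-diagonal pair.

Let $\dot X$ be an infinitesimal deformation, with $\Delta$ as in (2). Then
$$\sum_{i,j}S_{ij}\Delta_{ij}=2\operatorname{tr}(\dot X^TSX)=0.$$
Every term is nonpositive, so $\Delta$ vanishes on all contacts.

*Rigidity.* Split $\dot X$ into $\dot U$ and $\dot V$. Since $\dot UU^T+U\dot U^T=0$, the matrix $\Phi=U^{-1}\dot U$ is skew-symmetric. Subtracting $X\Phi$, we may assume $\dot U=0$.

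Put $F=\dot VU^T$. The contacts between elements and blocks give $F_{iL}=0$ whenever $i\notin L$. The equation $\dot VV^T+V\dot V^T=0$ becomes
$$FK^T+KF^T=0.$$
Its diagonal gives $(1-1/s)\sum_LF_{iL}=0$, so the rows of $F$ sum to zero. Its $(i,j)$ entry then gives $F_{iL}+F_{jL}=0$, where $L$ is the block containing $i$ and $j$. Every block has at least three elements, so $F=0$ and $\dot V=0$.

Thus $X$ is infinitesimally jammed. Since $n+2\le p\le2n$, the optimal value is zero and $X$ is a trap. It is lower triangular, so it is also a trap of (R). $\square$

**Corollary 3.4.** *Let $m\ge7$, $m\equiv1$ or $3\pmod6$, and $n=m(m-1)/6$. Then (P) has an infinitesimally jammed trap with $p=n+m<n+\sqrt{6n}+1$. As $m\to\infty$, there are at least $n^{(1/2-o(1))n}$ such traps, no two of them congruent even after relabeling.*

*Proof.* Systems $S(2,3,m)$ exist for these $m$, by Kirkman's theorem [6]. Their number is $((1+o(1))m/e^2)^{m^2/6}$, by [10]. Division by $m!$ leaves at least $n^{(1/2-o(1))n}$ isomorphism classes.

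By (6), the pairs that are not contacts form the incidence graph of the system. For $m>7$, the degrees in this graph distinguish elements from blocks. So congruent configurations come from isomorphic systems. $\square$

### 3.4 A lower bound of the same order

We now show that the square-root term cannot be avoided by infinitesimally jammed traps. By Theorem 3.1 and Rankin's bound, every trap of (P) has positive value.

**Theorem 3.5.** *An infinitesimally jammed configuration of positive value has $p\ge n+\sqrt{3n}$.*

*Proof.* Let $\alpha=a(X)$ and $\mathcal K=\ker G=\ker X^T$.

A symmetric matrix $\Delta$ whose quadratic form vanishes on $\mathcal K$ has the form (2). Indeed, let $X^\dagger$ be the pseudoinverse and $\Pi=XX^\dagger$. Then $(I-\Pi)\Delta(I-\Pi)=0$, and $\dot X=(I-\Pi/2)\Delta(X^\dagger)^T$ satisfies (2). Rotations give $\Delta=0$, so the hypothesis implies:

**(J)** *If a symmetric $\Delta$ has zero diagonal, is nonpositive on contacts, and vanishes as a quadratic form on $\mathcal K$, then $\Delta=0$.*

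*First consequences.* Applying (J) to $I-J$ shows that $\mathcal K$ contains some $u\ne0$. The points span $\mathbb R^n$. Otherwise take $w\ne0$ with $Xw=0$. Then $\dot X=uw^T$ is an infinitesimal deformation, and it is not a rotation because $u^T\dot X\ne0$. Hence
$$q:=\dim\mathcal K=p-n.$$

Property (3) holds for every $i$, since a vector $w$ violating it would give $\Delta=e_i\odot Xw\ne0$, contrary to (J). In particular, $\alpha<1$ and every point has a contact.

Moreover, $\mathcal K$ contains a vector $\delta$ with positive entries. If not, Stiemke's alternative gives $w$ with $g=Xw\ge0$ and $g\ne0$. The velocities $\dot\omega^i=g_i\omega^i-w$ then produce $\Delta_{ij}=(g_i+g_j)(G_{ij}-1)$, contrary to (J).

*The graph of noncontacts.* Let $\Gamma$ be the graph whose edges are the pairs that are not contacts, and let $E$ be its edge set. Write
$$B=\frac{G-\alpha J}{1-\alpha}=I-W.$$
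The matrix $W$ is positive on $E$ and zero elsewhere.

The graph is connected. Indeed, all entries of $B\delta$ are negative. The restrictions of $\delta$ to two components would therefore span a plane on which $B$ is negative definite. This is impossible, since $B$ is positive semidefinite on $\mathbf 1^\perp$.

Also, $\Gamma$ has no vertex of degree one. Suppose that $i$ is the only neighbor of $v$ in $\Gamma$. Every $l$ touching $i$ then touches $v$. So $w=G_{iv}\omega^i-\omega^v$ is orthogonal to $\omega^i$ and has $\langle w,\omega^l\rangle=\alpha(G_{iv}-1)<0$ for all such $l$. This contradicts (3).

*An upper bound on $|E|$.* Let $\mathcal E$ be the space of symmetric matrices supported on $E$. By (J), restriction to $\mathcal K$ maps $\mathcal E$ injectively into the quadratic forms on $\mathcal K$. If $ij$ is a contact, (J) also shows that the restriction of $e_i\odot e_j$ is not in the image. Therefore
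$$|E|\le\frac{q(q+1)}2-1.\tag{7}$$

*Few vertices have degree two.* The space $\mathcal K_0=\mathcal K\cap\mathbf 1^\perp$ is a hyperplane of $\mathcal K$, and $B\mathcal K_0=0$. The quadratic forms on $\mathcal K$ that vanish on $\mathcal K_0$ form a space of dimension $q$. So the subspace $\mathcal E_0\subset\mathcal E$ of matrices whose forms vanish on $\mathcal K_0$ has dimension at most $q$.

Let $\mathcal I$ be a set of pairwise nonadjacent vertices of degree two, and put $b_l=Be_l$. For $v\in\mathcal I$, fix an order $i,j$ of its neighbors and define
$$\Delta_v=b_v\odot(W_{vi}e_i-W_{vj}e_j)+W_{vi}^2\,e_i\odot b_i-W_{vj}^2\,e_j\odot b_j.$$
Each term vanishes on $\mathcal K_0$. Since $b_v=e_v-W_{vi}e_i-W_{vj}e_j$, the first term equals
$$e_v\odot(W_{vi}e_i-W_{vj}e_j)-W_{vi}^2\,e_i\odot e_i+W_{vj}^2\,e_j\odot e_j.$$
The other two terms cancel its diagonal, so $\Delta_v\in\mathcal E_0$.

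Suppose that $\sum_{v\in\mathcal I}c_v\Delta_v=0$. For $i\notin\mathcal I$, let $\lambda_i$ be the total coefficient of $e_i\odot b_i$ contributed by the second and third terms. The entries on the two edges at $v\in\mathcal I$ give $\lambda_i=c_v=-\lambda_j$. The entry on an edge $il$ disjoint from $\mathcal I$ gives $\lambda_i=-\lambda_l$.

Since $\Gamma$ is connected, all the numbers $|c_v|$ are equal. Hence the linear relations among the $\Delta_v$ form a space of dimension at most one, and $|\mathcal I|\le q+1$.

Let $p_2$ be the number of vertices of degree two. They induce a union of paths, unless $\Gamma$ is a cycle. We can thus choose $\mathcal I$ with $p_2\le2|\mathcal I|+1\le2q+3$. It follows that
$$2|E|\ge3p-p_2\ge3n+q-3.$$
Together with (7), this gives $q^2\ge3n-1$. No square is congruent to $2$ modulo $3$, so $q^2\ge3n$. $\square$

The bound also applies to a trap that consists of an infinitesimally jammed part of the same value together with points that are free to move.

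### 3.5 The traps capture the algorithm

Let $x^*$ be feasible, with value $f^*$ and set of active constraints $\mathcal A$. Let $Z$ be a smooth embedded manifold of feasible points through $x^*$, on which $f=f^*$ and the active set is $\mathcal A$. We say that $x^*$ is *sharp along $Z$* if
$$\{v:\ \nabla f^Tv\le0,\ \ C_j'(x^*)v\le0\ \ (j\in\mathcal A)\}=T_{x^*}Z.$$
Our explicit traps have this property.

* A Steiner trap in (P) is sharp along its orbit under rotations, by Theorem 3.3.
* In (R), with the blocks listed first, it is sharp along a single point. Indeed, if $U\Phi$ is lower triangular then so is $\Phi$, and a triangular skew-symmetric matrix is zero.
* Each configuration (5) is sharp in (R) along the manifold defined by (5). A direction in the cone has $\dot\omega^1=0$, $\dot\omega^2=\sigma e_2$ and, for $j\ge3$,
$$\dot X_{j1}\le\dot\alpha\le0,\qquad\sigma X_{j2}-\dot X_{j1}\le\dot\alpha.$$
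Thus $\sigma X_{j2}\le2\dot\alpha\le0$. Taking $j=3,4$ gives $\sigma=\dot\alpha=0$, and then $\dot X_{j1}=0$ for all $j\ge3$.

**Theorem 3.6.** *In (P) or (R), let $x^*\in\operatorname{int}\Omega$ be sharp along $Z$. There is $c>0$ such that every run of Algorithm 2.1 starting sufficiently close to $x^*$ satisfies*
$$\sum_k\|x^{k+1}-x^k\|\le c\|x^0-x^*\|,\qquad\operatorname{dist}(y^k,Z)\le c\big(\|d^k\|+h(y^k)\big).$$
*If the run is infinite, it converges to a feasible point of value at least $f^*$. The limit belongs to $Z$ if $\liminf\|d^k\|=0$.*

*Proof.* All constants below are uniform near $x^*$, and $c$ may increase from line to line.

For $z\in Z$, the derivatives of $f$ and of the active constraints vanish on $T_zZ$. By sharpness and compactness,
$$\|v\|\le c\max\Big\{\nabla f^Tv,\ \max_{j\in\mathcal A}C_j'(z)v\Big\}\qquad\text{for }v\perp T_zZ.\tag{8}$$
Given $y$ near $x^*$, let $z$ be its nearest point in $Z$ and put $\varepsilon=\|y-z\|$. Apply (8) to $y-z$ and absorb the Taylor remainder. This gives
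$$\varepsilon\le c\max\{f(y)-f^*,h(y)\},\qquad\text{and hence}\qquad f(y)+ch(y)\ge f^*.\tag{9}$$

We need a correction property. Suppose that a small step $v$ violates the inequalities of $\pi(y)$ with $j\in\mathcal A$ by at most a small $\sigma$. Then $v$ is within $O(\sigma)$ of $\pi(y)-y$. To see this, add to the step of each point a multiple of that point, so that its two linearized norm constraints hold. Then increase the $\alpha$-component. The inactive constraints and $\Omega$ impose no restriction near $x^*$.

Let $d$ be the direction computed at $y$ with parameter $\eta$, and put $\mu=-\nabla f^Td$. The projection satisfies
$$\langle d+\eta\nabla f,\ v-d\rangle\ge0\qquad\text{for all }v\in\pi(y)-y.\tag{10}$$
Taking $v=0$ gives $0\le\mu\le\|d\|\le\eta_{\max}$.

Write $d=d_T+d_N$, with components tangent and normal to $Z$ at $z$. For $j\in\mathcal A$ we have $C_j'(y)d\le|C_j(y)|=O(\varepsilon)$, so $C_j'(z)d_N\le O(\varepsilon)$. By (8), $\|d_N\|=O(\varepsilon)$.

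Also $C_j'(y)d_T=O(\varepsilon\|d_T\|)$. The correction property therefore gives $v\in\pi(y)-y$ within $O(\varepsilon\|d_T\|)$ of $d_N$. With this $v$, (10) yields $\|d_T\|^2\le O(\varepsilon\|d_T\|)$. Hence $\|d\|=O(\varepsilon)$.

The step $z-y$ violates the linearized constraints by $O(\varepsilon^2)$. Correcting it and using (10) gives $f(y)-f^*\le\mu+O(\varepsilon^2)$. Combined with (9), this proves
$$\|d\|\le c\varepsilon,\qquad\varepsilon\le c\big(\mu+h(y)\big).\tag{11}$$

Now let $\psi=f+\lambda h$, where $\lambda(1-\tau)\ge\beta+1$ and $\lambda$ is large enough that $\psi\ge f^*$ near $x^*$. Such a $\lambda$ exists by (9). Since $x^{k+1}\in\pi(y^k)$, we have $h(x^{k+1})\le h(y^k)+O(t_k\|d^k\|^2)$. For $x^k$ close enough to $x^*$, (1) and (11) give
$$\psi(x^k)-\psi(x^{k+1})\ \ge\ h(x^k)+t_k\mu_k-O(t_k\|d^k\|^2)\ \ge\ \tfrac12\big(h(x^k)+t_k\mu_k\big)\ \ge\ \frac{\|x^{k+1}-x^k\|}{c}.$$

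Moreover $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|)$, so $\psi(x^{k+1})\ge f^*$. By induction, a run starting close enough to $x^*$ stays where these estimates hold. Its length is at most $c(\psi(x^0)-f^*)=O(\|x^0-x^*\|)$, and $\sum_kh(x^k)<\infty$. The remaining claims follow from (9) and (11). $\square$

The stopping test of [9] asks that $\|d^k\|$ and $h(y^k)$ be small. A run covered by Theorem 3.6 can therefore pass the test only close to $Z$.

## 4 Examples

The smallest trap of Theorem 3.2 has four points in $\mathbb R^3$. Two are at the poles $\pm e_1$. The other two are on the equator, more than $90^\circ$ apart, with second coordinates of opposite signs. The minimum distance is $\sqrt2$, against $\sqrt{8/3}$ for the tetrahedron.

In (R), the second pole can move only along one great circle, and each direction is blocked by an equatorial point. In (P), moving both poles towards $-(\omega^3+\omega^4)$ decreases all active inner products to first order, unless $\omega^4=-\omega^3$. Thus, from an open set of initial points, the method stays near configurations that are not even stationary for the original problem.

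Table 1 lists some traps given by Theorem 3.3. The optimal value is zero in every row.

| System | $n$ | $p$ | $1/\alpha$ |
|---|---|---|---|
| $S(2,3,7)$ | 7 | 14 | $5+6\sqrt2$ |
| $S(2,3,9)$ | 12 | 21 | $8+8\sqrt3$ |
| $S(2,4,13)$ | 13 | 26 | $7+8\sqrt3$ |
| $S(2,4,16)$ | 20 | 36 | $30$ |
| $S(2,3,13)$ | 26 | 39 | $16+12\sqrt5$ |
| $S(2,3,21)$ | 70 | 91 | $100$ |

Table 1: Infinitesimally jammed traps with $p\le2n$.

## 5 Final remarks

Fixing coordinates changes the number of points needed to trap a local method. For (R) this number is exactly four in every dimension $n\ge3$. For (P) it is at least $n+3$, and it is less than $n+\sqrt{6n}+1$ for infinitely many $n$.

The experiments in [9] all have $p>2n$, and we do not claim that they were affected. Lemma 2.2 gives a check that is valid for every $p$: a local solution of (R) whose first $\min\{p,n\}-1$ diagonal entries are nonzero is a local solution of (P).

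If $p^*(n)$ is the least size of an infinitesimally jammed trap of (P), we have proved
$$\sqrt3\ \le\ \liminf_{n\to\infty}\frac{p^*(n)-n}{\sqrt n}\ \le\ \sqrt6.$$
We have not determined the constant, nor shown that $p^*(n)=n+O(\sqrt n)$ in all dimensions. For traps with no infinitesimally jammed part, our only lower bound is $p\ge n+3$. Whether they also need an excess of order $\sqrt n$ remains open.
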